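# Scale-Free Insertion: Order-Optimal Online Scheduling of Parallel Jobs with Job-Dependent Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

The heSRPT policy minimizes the mean slowdown of parallelizable jobs that are all present at time 0 and share the speedup function $k^p$. We ask how close a policy can come to the offline optimum when jobs arrive over time. Servers are continuously divisible, and a job's size and speedup function are revealed on arrival.

Suppose each job has its own concave speedup function, of elasticity at most $p<1$. We prove that the optimal competitive ratio is $\Theta(1/(1-p))$ for mean slowdown, mean flow time and weighted flow time. A deterministic policy achieves $(1+p)/(1-p)$ without extra resources. The lower bound holds for randomized policies and uses only two power-law speedup functions. With a fraction $\epsilon\le 1$ of extra servers, the optimal ratio is $\Theta(1/(1-p+\epsilon))$. This includes $\Theta(1/\epsilon)$ for arbitrary concave speedups.

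When all jobs share the function $k^p$, we determine the optimal ratio up to a factor logarithmic in $1/(1-p)$. It diverges as $p\to1$, although it is at most 2 at $p=1$ for both mean slowdown and mean flow time. Finally, under Amdahl's law and without extra servers, no policy has a finite ratio for mean slowdown.

## 1 Introduction

A data center that runs parallelizable jobs must keep deciding how to divide its servers. Concentrating servers on short jobs gets those jobs out quickly, while spreading servers evenly gets more work done. Berg, Vesilo and Harchol-Balter [1] resolved this tradeoff for a batch of jobs with the common speedup function $k^p$. Their policy, heSRPT, is exactly optimal for mean slowdown and mean flow time.

Real jobs arrive over time and differ in how well they parallelize. For arrivals, [1] proposes a heuristic and leaves the theory open. This paper determines the order of the best worst-case guarantee when both features are present.

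### Our Model

As in [1], the $N$ servers form one divisible resource, and we measure allocations as fractions of $N$. Job $j$ has an arrival time $r_j$, a size $x_j$, a weight $w_j>0$ and a speedup function $s_j$, all revealed at time $r_j$. Under allocation $\theta_j(t)$, it is served at rate $s_j(\theta_j(t))$. Each $s_j$ is continuous, nondecreasing and concave, with $s_j(0)=0<s_j(1)$. We write the power law $k^p$ as $\theta^p$, absorbing the factor $N^p$ into the size.

We call $s$ **$p$-sublinear** if its elasticity is at most $p$, that is,

$$s(c\theta)\ge c^p s(\theta)\qquad\text{for all }\theta\ge0,\ 0\le c\le1. \tag{1}$$

Every power law with exponent at most $p$ is $p$-sublinear. Every speedup function is 1-sublinear, by concavity.

If policy $P$ completes job $j$ at time $T_j$, its weighted flow time is

$$F^P=\sum_j w_j(T_j-r_j).$$

Mean flow time corresponds to $w_j=1$, and mean slowdown to $w_j=s_j(1)/x_j$.

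Let $F^*$ be the offline optimum subject to $\sum_j\theta_j(t)\le1$. An online policy has **capacity** $1+\epsilon$ if it obeys $\sum_j\theta_j(t)\le1+\epsilon$. Our main interest is $\epsilon=0$. A policy is **$R$-competitive** if $\mathbb E[F^P]\le RF^*$ on every finite instance.

### Why Arrivals are Counter-intuitive

Let all jobs share the function $k^p$. At $p=1$ the system is a single server. There SRPT is optimal for mean flow time [17] and 2-competitive for mean slowdown [16]. Near $p=0$ a job's speed hardly depends on its allocation. Since both extremes are easy, one expects a universal constant in between.

We show that there is no such constant. The problem becomes arbitrarily hard as jobs approach perfect parallelism.

### Why Proving a Lower Bound is Hard

A typical flow time lower bound forces a policy to fall behind, then preserves the backlog with a long stream of small jobs. Sublinear speedup defeats this argument. With $m$ jobs, the system can work at total rate $m^{1-p}$, so a policy that is behind can work faster than the optimum and catch up.

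Our adversary therefore forces small mistakes continually and at many time scales. We add up their effects by putting a price on servers, which reduces the whole construction to a calculation about a single block of jobs.

### Contributions

- Section 4 gives an online policy, *Scale-Free Insertion* (SFI), for arbitrary weights and job-dependent $p$-sublinear speedups.
- Section 5 shows that SFI is optimal for this class up to an absolute constant. For a single power law, it is optimal up to a logarithmic factor.
- Appendix A shows that concavity alone does not give a finite ratio for mean slowdown, even with a common speedup function.

## 2 Prior Work

The performance modeling community has studied batches and stochastic arrivals. Li, Ju, Eryilmaz and Shroff [2] extend the batch result of [1] to a general common concave speedup function. Equal sharing (EQUI) is optimal for unknown, exponentially distributed sizes and a common speedup function [4]. Li, Harchol-Balter and Berg [3] handle several speedup functions in the mean field limit.

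The closest worst-case results concern unweighted flow time and policies that ignore job sizes. Condition (1) is Edmonds's strict sublinearity [5], under which he bounds the ratio of EQUI by a quantity exponential in $1/(1-p)$. Vaze and Nair [6] also obtain a ratio depending only on $p$ in the model of [1]. If speedup is instead linear below one server, Im, Moseley, Pruhs and Torng [10] show that the ratio depends logarithmically on the range of job sizes.

For arbitrary concave speedups and speed $1+\epsilon$, the ratio $O(1/\epsilon^2)$ is due to Edmonds and Pruhs [7] for unit weights and unknown sizes. Chen, Im and Petety [8] obtain it for general weights and known sizes. Jäger, Lindermayr and Zondervan [9] obtain $O(1/\epsilon)$ at speed $2+\epsilon$ for general weights and unknown sizes. We know of no earlier lower bound of order $1/(1-p)$ or $1/\epsilon$ for policies that know job sizes.

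Our upper bound combines two earlier ideas. The scale-free property of [1] admits a new job by taking servers proportionally from the others. Greedily minimizing the increase in future cost, and bounding that increase by the weight of unfinished jobs, follows Anand, Garg and Kumar [11] and Devanur and Huang [12].

Multi-scale adversaries appear in other flow time lower bounds [13, 14, 15], and relaxing a capacity constraint is a standard device (see [3]). The new ingredient in our lower bounds is a random, self-similar price that makes the scales decouple.

## 3 Overview of Our Results

We first state the guarantee for SFI.

**Theorem 1 (Upper Bound).** *Let $0<p\le1$ and $\epsilon\ge0$, with $p<1+\epsilon$. If all speedup functions are $p$-sublinear, then for arbitrary weights SFI with capacity $1+\epsilon$ satisfies*

$$F^{\mathrm{SFI}}\le\frac{1+\epsilon+p}{1+\epsilon-p}\,F^*.$$

Our main result is that this order cannot be improved.

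**Theorem 2 (Matching Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $0<p\le1$ and $0\le\epsilon\le1$, with $p<1+\epsilon$. On instances with $p$-sublinear speedups, every randomized online policy of capacity $1+\epsilon$ has competitive ratio at least*

$$\frac{c}{1+\epsilon-p},$$

*both for mean slowdown and for mean flow time. Two power-law speedup functions suffice. For $\epsilon=0$, they can be taken to be $k^p$ and $k^{p/(2-p)}$.*

In the exact model of [1], the lower bound loses a logarithm.

**Theorem 3 (One Power Law).** *There is an absolute constant $c>0$ with the following property. If all jobs have speedup $k^p$, where $0<p<1$, then every randomized online policy of capacity 1 has competitive ratio at least*

$$\frac{c}{(1-p)\ln\frac{2}{1-p}},$$

*both for mean slowdown and for mean flow time.*

The last theorem shows that the form of the speedup function matters online.

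**Theorem 4 (Amdahl's Law).** *Suppose all jobs share a speedup function $s$ that has $s'(0)<\infty$ and is not linear on any interval $[0,\theta_0]$ with $\theta_0>0$. Then no randomized online policy of capacity 1 has a finite competitive ratio for mean slowdown.*

This covers Amdahl's law with any parallelizable fraction in $(0,1)$.

## 4 Minimizing Weighted Flow Time Online

Put $B=1+\epsilon$ and $\rho=p/B<1$.

### 4.1 The Scale-Free Insertion Policy

SFI follows a *plan*, which is a future allocation of capacity $B$. Every job $i$ that has arrived has a *due date* $D_i$, by which the plan completes it. A job that finishes early keeps its due date, and its planned servers may idle. Simultaneous arrivals are handled one at a time.

When job $j$ arrives, define

$$z_j(u)=\sum_{i\text{ earlier than }j,\ D_i>u}w_i\qquad(u\ge r_j).$$

A *request* consists of a time $U$ and a function $\phi:[r_j,U]\to[0,1]$ with $\int_{r_j}^U s_j(\phi(u))\,du\ge x_j$. Its *charge* is

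$$\int_{r_j}^U\Big[w_j+\rho\,\big(z_j(u)+w_j\big)\,\phi(u)\Big]du. \tag{2}$$

SFI chooses a request of minimum charge and sets $\phi=0$ after $U$. It adds the request to the plan, shrinks all allocations proportionally to fit, and stretches time to compensate. Precisely, let

$$t(u)=r_j+\int_{r_j}^u\big(1+\rho\,\phi(v)\big)\,dv.$$

If the old plan gave $\theta_i(u)$ to job $i$, then at time $t(u)$ the new plan gives

$$\frac{\theta_i(u)}{1+\phi(u)/B}\ \text{ to job }i,\qquad\frac{\phi(u)}{1+\phi(u)/B}\ \text{ to job }j.$$

Each due date $D_i>r_j$ becomes $t(D_i)$, and $D_j=t(U)$.

A cheapest request exists and can be found by convex programming. Indeed, $z_j$ is a step function. Averaging $\phi$ over each step within $[r_j,U]$ preserves the charge and does not reduce the work. Once the step containing $U$ is fixed, the variables are $U$ and the server-time $v_k$ used on each step, whose used length is $d_k$. The charge is affine in these variables and has bounded sublevel sets. The constraints $0\le v_k\le d_k$ and $\sum_k d_k\,s_j(v_k/d_k)\ge x_j$ define a closed convex set.

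### 4.2 Bounding the Competitive Ratio

**Lemma 5.** *The new plan has capacity $B$ and meets all new due dates. No due date decreases, and $\sum_i w_i(D_i-r_i)$ increases by exactly the charge.*

*Proof.* The total allocation is at most $(B+\phi)/(1+\phi/B)=B$. By (1) and the inequality $(1+y)^p\le1+py$,

$$s_i\Big(\frac{\theta}{1+\phi/B}\Big)\,dt\ \ge\ \frac{1+p\phi/B}{(1+\phi/B)^p}\,s_i(\theta)\,du\ \ge\ s_i(\theta)\,du.$$

Thus by time $t(u)$ each job receives at least the work that the old plan, or its request, gave it by time $u$.

An old due date $D_i>r_j$ increases by $\rho\int_{r_j}^{D_i}\phi$. The weighted sum of these increases is $\rho\int z_j\phi$. The new job contributes $w_j\int_{r_j}^U(1+\rho\phi)$. Together these give (2). ∎

*Proof of Theorem 1.* Let $\bar D_i$ be the final due dates. Put

$$Z(u)=\sum_{i:\ r_i\le u<\bar D_i}w_i,\qquad \bar F=\int Z(u)\,du=\sum_i w_i(\bar D_i-r_i).$$

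By Lemma 5, $F^{\mathrm{SFI}}\le\bar F$, the charges sum to $\bar F$, and $z_j(u)\le Z(u)$ for $u\ge r_j$.

Take any schedule $\theta'$ of capacity 1, with completion times $T'_j$ and cost $F'$. The pair $(T'_j,\theta'_j)$ is a valid request for job $j$, so SFI's charge is at most the charge of this pair. Hence

$$\bar F\le\sum_j\int_{r_j}^{T'_j}\Big[(1+\rho)w_j+\rho Z(u)\theta'_j(u)\Big]du\le(1+\rho)F'+\rho\bar F,$$

where the last step uses $\sum_j\theta'_j(u)\le1$. Rearranging gives $\bar F\le\frac{1+\rho}{1-\rho}F'$. ∎

## 5 Lower Bounds for All Online Policies

### 5.1 Prices and Bills

Fix a small $\eta>0$. A job has *type* $\kappa\in\{1,2\}$ if its speedup is $\theta^{p_\kappa}$, where $p_\kappa=1/(1+\kappa\eta)$.

A *height function* $h(t)$ defines the *price* $\pi(t)=e^{\eta h(t)}$. A job's *payment* is $\int\pi\theta_j$. Its *bill* is its payment plus $w_j(T_j-r_j)$. Prices appear only in the analysis. They are useful because total payments under capacity $B$ are at most $B\int\pi$, so large bills imply large flow times.

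The *effective length* of a set of times $I$ is

$$L_\kappa(I)=\int_I e^{-h(t)/\kappa}\,dt.$$

**Lemma 6.** *Suppose a job of type $\kappa$ receives $y$ units of work during $I$, and $L_\kappa(I)\le L$. Its payment during $I$ is at least*

$$y\,(y/L)^{\kappa\eta}. \tag{3}$$

*Equality holds if $L=L_\kappa(I)$ and the service rate is proportional to $e^{-h/\kappa}$ on $I$. For $\kappa=1$ and every real $\alpha$, the payment is at least*

$$y+\eta\,(\alpha y-e^\alpha L). \tag{4}$$

*Proof.* Hölder's inequality gives

$$y=\int_I(\pi\theta)^{p_\kappa}\pi^{-p_\kappa}\le\Big(\int_I\pi\theta\Big)^{p_\kappa}L_\kappa(I)^{1-p_\kappa},$$

with equality in the stated case. This proves (3). For (4), use $v^\eta\ge1+\eta\ln v$ and $y\ln(y/L)\ge\alpha y-e^{\alpha-1}L$. ∎

### 5.2 From One Dilemma to a Hard Instance

**Definition (Gadget).** A gadget has parameters $a>0$ and $H\ge3$ with $\eta H\le1/8$. Its length is $\ell=a/(\eta H)\ge8a$. It has two equally likely scenarios, each of which specifies:

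1. An interval within $[a,\ell)$, called the *hole*. Its complement $S$ in $[0,\ell)$ is the *working time*, and $a\le|S|\le2a$.
2. A bounded height function $h\ge0$ on $S$.
3. Finitely many weighted jobs of types 1 and 2, arriving in $[0,a]$. The jobs arriving before time $a$ are the same in both scenarios.
4. A *reference schedule* of capacity 1 that completes these jobs using only $S$.

Let $\Pi$ be the average of $\int_S\pi$ over the two scenarios. Let $\Gamma$ be the average weighted flow time of the two reference schedules.

We will fill the hole with smaller, more expensive copies of the gadget. The next definition describes how the resulting prices look to the gadget's own jobs.

**Definition (Surplus).** An *environment* for a scenario is an extension of $h$ to $[0,\infty)$ such that, for $\kappa=1,2$ and all integers $i\ge0$,

$$L_\kappa(\text{hole})\le\delta:=\frac{2a}{e^{H/2}-1},\qquad L_\kappa\big([i\ell,(i+1)\ell)\big)\le3a. \tag{5}$$

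Choose, for each scenario, an environment and allocations that complete its jobs. The allocations need not respect any capacity, but they must agree across the scenarios before time $a$. The gadget has *surplus* $\gamma$ if, for every such choice, the average of the two total bills is at least $(1+\gamma)\Pi$.

**Lemma 7 (Amplification).** *Suppose a gadget has surplus $\gamma>0$. Then every randomized online policy of capacity $B\le1+\gamma/2$ has competitive ratio at least $\gamma\Pi/(8\Gamma)$, both for mean slowdown and for mean flow time. The hard instances use only the job types in the gadget.*

*Proof.* **Step 1: a self-similar price.** To *fill an interval at base $g$*, cut it into $n$ equal *blocks*, which we call siblings. Each block picks a scenario using its own fair coin. A block of length $\sigma\ell$ is a copy of that scenario with the following changes:

- times and job sizes are multiplied by $\sigma$;
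- heights are increased by $g$;
- weights are multiplied by $e^{\eta g}$.

The block's hole is then filled at base $g+H$, recursively.

Start by filling $[0,\ell)$ at base 0. The blocks are the nodes of a fixed infinite forest, and their coins are independent. The holes at depth $d$ have total length at most $\ell(1-a/\ell)^{d+1}$, so heights are defined almost everywhere on $[0,\ell)$. Set $\pi=0$ outside this interval.

Define the *value* of a block to be $\sigma e^{\eta g}$. It depends only on the coins of the block's ancestors. Passing from the gadget's coordinates to the block multiplies both payments and weighted flow times by this value.

The expected total value at depth $d$ is $\mu^d$, where

$$\mu=e^{\eta H}\Big(1-\frac{\mathbb E|S|}{\ell}\Big)\le e^{\eta H}(1-\eta H)<1.$$

Put $V=1/(1-\mu)$. Summing over all working times gives

$$\mathbb E\int\pi=\Pi V. \tag{6}$$

View any block in the gadget's coordinates. Its descendants $d$ levels down have total working time at most $2a$, at heights at least $dH$. Its hole therefore has effective length at most $\sum_{d\ge1}2ae^{-dH/2}=\delta$. The block, and each later sibling, has effective length at most $2a+\delta\le3a$. Thus (5) holds for as long as there are siblings.

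**Step 2: a finite weighted instance.** Let $w_{\min}$ be the smallest weight in the gadget. Choose an integer $n_0$ with $w_{\min}n_0\ell\ge2(1+\gamma)\Pi$.

Call a block *populated* if its depth is less than $d_0$ and it has at least $n_0$ later siblings. Only the jobs of populated blocks arrive. These blocks have expected total value

$$V'=(1-n_0/n)(1-\mu^{d_0})V.$$

Since $\mu$ does not depend on $n$, we can choose $n$ and $d_0$ so that $(1+\gamma)V'\ge(1+3\gamma/4)V$.

The random instance has finitely many outcomes. Working times of distinct blocks are disjoint, so the reference schedules combine into a feasible schedule. Hence

$$\mathbb E F^*\le\Gamma V. \tag{7}$$

**Step 3: the online cost.** Let $P'$ be an online policy whose total allocation, averaged over its own randomness, is at most $B$ at every time on every instance.

Fix a populated block. Condition on the randomness of $P'$ and on all coins except this block's. In the two resulting runs, the arrivals before time $a$ of the block are identical, because its descendants lie in its hole. The allocations therefore agree until that time.

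If in either run a job of the block finishes after time $(n_0+1)\ell$, its bill alone is at least $2(1+\gamma)\Pi$. Otherwise the heights after that time are irrelevant, and we may raise them until (5) holds everywhere. The definition of surplus then applies. In both cases, the block's average total bill is at least $(1+\gamma)\Pi$ times its value.

Sum over populated blocks and subtract the payments, using (6):

$$\mathbb E F^{P'}\ge(1+\gamma)\Pi V'-B\Pi V\ge\gamma\Pi V/4. \tag{8}$$

**Step 4: removing the weights.** Replace each job of size $x$, weight $w$ and type $\kappa$ by a bundle of $m$ jobs with the same arrival time and type, each of size $xm^{-p_\kappa}$. The bundle's total weight is $m$ for mean flow time and $m^{1+p_\kappa}/x$ for mean slowdown. Only finitely many triples $(x,w,\kappa)$ occur. So for either metric and a large constant $K$, we can choose $m=m(x,w,\kappa)$ to make this total weight lie in $[Kw,2Kw]$.

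Splitting a job's allocation equally across its bundle preserves the completion time. By (7), the expected optimum of the bundled instance is at most $2K\Gamma V$.

Let $P$ be a policy of capacity $B$ for the bundled instance. Define $P'$ on the weighted instance as follows. It simulates $P$, picks a uniformly random member of each bundle, and gives the original job $m$ times that member's allocation. The job finishes exactly when that member does, so $\mathbb E F^P\ge K\,\mathbb E F^{P'}$.

This $P'$ satisfies the condition of Step 3. By (8), $\mathbb E F^P\ge K\gamma\Pi V/4$. Dividing by $2K\Gamma V$ proves the lemma. ∎

In the next two subsections, a job has *lateness* $i$ if it completes in $(i\ell,(i+1)\ell]$. Since it arrives by time $a$, its flow time is at least $i\ell/2$.

### 5.3 Two Power Laws

Suppose two jobs with different exponents must finish by a common time. The most efficient way to divide the servers between them depends on whether a third job will arrive. Our first gadget poses this dilemma.

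**Lemma 8.** *For $\eta\le1/192$, there is a gadget with surplus $\eta/3000$, with $\Pi\ge1$ and $\Gamma=O(\eta^2)$.*

*Proof.* Take $a=1$ and $H=24$, so that $\delta<1.3\cdot10^{-5}$. All jobs have weight $w=72\eta/\ell$. Two jobs arrive at time 0:

$$\text{job 1, of type 1 and size }\tfrac54\,2^{-p_1};\qquad\text{job 2, of type 2 and size }\tfrac32\,2^{-p_2}.$$

*Scenario 1.* Here $S=[0,2)$, with $h=0$ on $[0,1)$ and $h=\ln4$ on $[1,2)$. Job 3 arrives at time 1. It has type 1 and size $(1-\frac38 4^{-\eta})^{p_1}$. The reference allocations are:

| Interval | Job 1 | Job 2 | Job 3 |
|---|---|---|---|
| $[0,1)$ | $1/2$ | $1/2$ | $0$ |
| $[1,2)$ | $4^{-\eta}/8$ | $4^{-\eta}/4$ | $1-\frac38 4^{-\eta}$ |

At time 1, the rate of job 1 falls by a factor of 4 and that of job 2 by a factor of 2. All three jobs finish at time 2.

*Scenario 2.* No further job arrives. Here $S=[0,t_0)$ with $h=0$, and the reference schedule serves both jobs at constant rates. The time $t_0$ is defined by requiring their allocations to sum to 1:

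$$\frac12\Big(\frac5{4t_0}\Big)^{1+\eta}+\frac12\Big(\frac3{2t_0}\Big)^{1+2\eta}=1.$$

The left side is decreasing, and is less than 1 at $3/2$. At $11/8$ it is at least $\frac12[(10/11)^{1+\eta}+(12/11)^{1+\eta}]\ge1$. Thus $11/8\le t_0<3/2$.

We have $1\le\Pi\le3$ and $\Gamma\le5w=O(\eta^2)$. It remains to bound the bills.

Fix a scenario. Let $\Pi_j$ be job $j$'s payment in the reference schedule, and let $L_j$ be the effective length of $S\cap[r_j,\infty)$ for its type $\kappa_j$. The reference schedule meets the equality condition of Lemma 6 and uses all capacity during $S$. Therefore

$$\Pi_j=x_j(x_j/L_j)^{\kappa_j\eta},\qquad\sum_j\Pi_j=\int_S\pi\le3.$$

In the two scenarios $\Pi_1$ equals $\frac58$ and $\frac58\big(\frac5{4t_0}\big)^\eta$, so $\Pi_1\ge1/2$.

Now take arbitrary allocations, and let $i_j$ be job $j$'s lateness. By (5), the part of its lifetime outside $S$ has effective length at most $\xi_j=\delta+3i_j$.

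For $j=2,3$ we have $\kappa_j/L_j\le4$. By (3), job $j$ pays at least

$$\Pi_j(1+\xi_j/L_j)^{-\kappa_j\eta}\ge\Pi_j(1-4\eta\xi_j).$$

For job 1, let $u$ be the fraction of its work done before time 1. Put $f=1/L_1$, and note that $L_1-1\ge1/4$. Applying (3) before and after time 1 shows that its payment is at least

$$\Pi_1\left[u\Big(\frac uf\Big)^\eta+(1-u)\Big(\frac{1-u}{(1-f)(1+4\xi_1)}\Big)^\eta\right].$$

Use $v^\eta\ge1+\eta\ln v$ and Pinsker's inequality,

$$u\ln\frac uf+(1-u)\ln\frac{1-u}{1-f}\ge2(u-f)^2.$$

It follows that job 1 pays at least $\Pi_1\big[1+2\eta(u-f)^2-4\eta\xi_1\big]$.

Job $j$'s weighted flow time is at least $wi_j\ell/2=36\eta i_j\ge12\eta\Pi_ji_j$. This cancels the terms involving lateness. The total bill is thus at least

$$\int_S\pi+\eta(u-f)^2-12\eta\delta.$$

The value of $u$ is the same in both scenarios. However, $f=4/5$ in Scenario 1 and $f\le8/11$ in Scenario 2. So the average of $(u-f)^2$ is at least $(2/55)^2$. The average bill is at least $\Pi+\eta/1000\ge(1+\eta/3000)\Pi$. ∎

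*Proof of Theorem 2.* Put $\Delta=1+\epsilon-p$ and $\eta=6000\Delta$. If $\eta>1/192$, then $\Delta$ is bounded below. In that case the theorem holds because a single job already gives ratio at least $1/2$.

Otherwise $p\ge1/2$ and $1/p-1\le2\Delta\le\eta$, so both job types are $p$-sublinear. Also $\epsilon\le\eta/6000$. Lemmas 7 and 8 give a ratio of $\Omega(1/\eta)=\Omega(1/\Delta)$.

When $\epsilon=0$, the same argument works with $\eta=1/p-1$. The exponents are then $p$ and $p/(2-p)$. ∎

### 5.4 One Power Law

With a single exponent, the efficient ratio between two such jobs does not depend on later arrivals, so we need another dilemma. The next gadget presents a stream of jobs. Overlapping them is more efficient, but running them one at a time is better if the hole follows the stream immediately.

**Lemma 9.** *For all sufficiently small $\eta$, there is a gadget that uses only type 1 jobs, has surplus $\eta/2$, and satisfies $\Gamma/\Pi=O(\eta^2\ln(1/\eta))$.*

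*Proof.* Set

$$b=\lceil e^{10}\rceil,\qquad\beta=\ln(2b),\qquad a=\lceil2b\ln(1/\eta)\rceil,\qquad H=8a,\qquad X=b+a(1-b^{-\eta}).$$

Then $\ell=1/(8\eta)$ and $\delta\le e^{-3a}$. For small $\eta$, we have $\eta H\le1/8$, $\beta\le a$ and $b\le X\le b+1\le a$.

Both scenarios contain the same jobs. *Stream jobs* of size 1 and weight $w=16\eta a/\ell$ arrive at times $k=0,\dots,a-1$. One *filler job* of size $X$ and weight $\eta^2/\ell$ arrives at time 0. The height is $h(t)=t$ on $[0,a)$, and 0 on the rest of $S$.

*Scenario 1.* Here $S=[0,a)\cup[\ell-X,\ell)$. The reference schedule runs stream job $k$ alone on $[k,k+1)$, and runs the filler on $[\ell-X,\ell)$.

*Scenario 2.* Here $S=[0,a+b)$. The reference schedule gives stream job $k$ the allocation $b^{-1-\eta}$ on $[k,k+b)$, which serves it at rate $1/b$. At most $b$ stream jobs overlap, and the filler gets the remaining capacity. Since $\theta^{p_1}\ge\theta$ on $[0,1]$, this provides the filler with at least $a+b-ab^{-\eta}=X$ work.

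We have $\Gamma\le abw+\eta^2=O(\eta^2a^2)$, and

$$\Pi=\frac{e^{\eta a}-1}{\eta}+\frac{X+b}2=a+X+\frac{\eta a^2}2-\frac{\eta a\ln b}2+O(\eta^2a^3). \tag{9}$$

In particular $a\le\Pi\le2a$ for small $\eta$, which gives the bound on $\Gamma/\Pi$.

**Bills of stream jobs.** Suppose stream job $k$ receives $u$ units of work before time $a$. Since $L_1([k,a))\le e^{-k}$, inequality (4) with $\alpha=k$ shows that it pays at least

$$u+\eta(ku-1)$$

for this work. If its lateness is $i$, its lifetime after time $a$ has effective length at most $2b+3ai$. By (4) with $\alpha=-\beta$, it pays at least

$$(1-u)(1-\eta\beta)-\eta-3\eta ai \tag{10}$$

for the remaining work. Its weighted flow time is at least $8\eta ai$. In Scenario 2, its bill is therefore at least

$$1+\eta\big[ku-\beta(1-u)-2\big]. \tag{11}$$

In Scenario 1, we claim that its bill is at least

$$1+\eta\big[ku+(2k+\beta)(1-u)-2\big]. \tag{12}$$

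There are two cases.

- *The job finishes by the end of the hole.* Apply (4) to the hole with $\alpha=2k+\beta\le3a$. Since $e^\alpha\delta\le1$, this gives (12).
- *The job finishes after the hole.* Its flow time is at least $(i+1)\ell/4$. Its weighted flow time is then at least $4\eta a(i+1)\ge3\eta ai+\eta(2k+2\beta)$. Adding this to (10) and to the payment before time $a$ gives (12).

The average of (11) and (12) is $1+\eta(k-2)$, whatever the value of $u$.

**Bill of the filler.** If the filler has lateness $i$, its lifetime has effective length at most $3a(i+1)$. Its weighted flow time is at least $\eta^2i$. By (4) with $\alpha=\ln(\eta/(3a))$, its bill is at least

$$X-\eta X\ln(3a/\eta)-\eta^2\ge X-\eta a.$$

The last inequality holds for small $\eta$, because $X\le b+1$ and $a\ge2b\ln(1/\eta)$.

Summing over all jobs, the average total bill is at least

$$a+X+\frac{\eta a^2}2-\frac{7\eta a}2.$$

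Since $\ln b\ge10$, comparison with (9) shows that this exceeds $\Pi$ by at least $\frac32\eta a-O(\eta^2a^3)$. For small $\eta$, the excess is at least $\eta a\ge\eta\Pi/2$. ∎

*Proof of Theorem 3.* Take $\eta=1/p-1$. For small $\eta$, Lemmas 7 and 9 give a ratio of $\Omega\big(1/(\eta\ln(1/\eta))\big)$. For the remaining values of $p$, the trivial lower bound of 1 suffices. ∎

## 6 Discussion

### 6.1 Applying the Bounds

At $p=1/2$, SFI is 3-competitive. The benchmark exponents fitted in [1] are $0.69$, $0.82$ and $0.89$. SFI is 17.2-competitive on any mixture of these three power laws, for any arrivals and weights.

Theorems 1 and 2 also give the optimal order when the extra resource is speed. By concavity, speed $1+\epsilon$ can simulate capacity $1+\epsilon$. Conversely, our gadgets have exponents at least $1/2$, so on their instances capacity $(1+\epsilon)^2\le1+3\epsilon$ can simulate speed $1+\epsilon$. For known sizes, arbitrary concave speedups and $0<\epsilon\le1$, the optimal ratio at speed $1+\epsilon$ is therefore $\Theta(1/\epsilon)$.

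### 6.2 Limitations

For a single power law, a factor of order $\ln(2/(1-p))$ separates Theorems 1 and 3. We do not know which bound is tight. Theorem 3 applies to the Adaptive-heSRPT heuristic of [1], but we prove no upper bound for that heuristic.

The constants in our lower bounds are very small. These bounds describe growth as $p\to1$ and say little about moderate exponents.

Like [1], we apply the speedup function even to allocations below one server. Theorem 1 with $\epsilon=0$ needs this convention, but Theorems 2 and 3 do not when $N$ is large enough. Their reference schedules use finitely many positive allocations, all of which then exceed one server. Replacing each power law by a linear speedup below one server only slows the online policy.

## 7 Conclusion

For job-dependent speedups of elasticity at most $p<1$, not knowing future arrivals costs a factor of $\Theta(1/(1-p))$ in the worst case. Proportional reallocation, the structural principle behind heSRPT, is enough to attain this order. Even with a common power law, no policy has a guarantee for mean slowdown or mean flow time that is uniform in $p$.

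## Appendix A: Proof of Theorem 4

Rescale so that $s'(0)=1$. Then $s(\theta)/\theta$ is nonincreasing, is less than 1 for $\theta>0$, and tends to 1 as $\theta\to0$. We use the weights $1/x_j$, which are proportional to the slowdown weights. Suppose a policy is $R$-competitive, and put $\lambda=s(1)/2<1/2$.

**The policy falls behind.** Let $t$ be a large integer. Instance $I_1$ has $\lceil(1-\lambda)t\rceil$ unit-size jobs at time 0. It also has a *small job* of size $\lambda/t$ at each time $i/t$, for $0\le i<t^2$.

One schedule runs each small job alone on arrival, and runs the unit jobs one at a time after time $t$. This shows $F^*\le2t^2/\lambda$. Small jobs have weight $t/\lambda$, so their expected total flow time under the policy is at most $2Rt$.

Put $\theta_0=\lambda/(4R)$. The expected work done on small jobs at allocations up to $\theta_0$ is at most $2Rt\theta_0=\lambda t/2$. Let $Y$ be the work done on small jobs before time $t$ at larger allocations, and let $Q$ be the total unfinished work at time $t$. Then

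$$\mathbb EY\ge\lambda t/2-\mathbb EQ.$$

Let $c=\min\{1,\ \theta_0/s(\theta_0)-1\}>0$. Each unit of work uses at least one unit of server-time, and each unit counted in $Y$ uses at least $1+c$. At least $t$ work has arrived, so $t\ge(t-Q)+cY$. Thus $Q\ge cY$, and

$$\mathbb EQ\ge c't,\qquad\text{where }c'=c\lambda/4.$$

**The backlog persists.** For a large integer $K$, form $I_2$ from $I_1$ by adding unit jobs at times $t,t+1,\dots,(K+1)t-1$. The policy behaves identically before time $t$. Its total work rate is at most 1, so its unfinished work stays at least $Q$ throughout $[t,(K+1)t)$. Each job's weight is at least its remaining size. The policy's expected cost on $I_2$ is therefore at least $c'Kt^2$.

**The optimum keeps up.** Put $\zeta=c'/(4R)$. Choose an integer $n$, independent of $K$, and a multiple $n'$ of $n$, such that

$$n\,s(1/n)\ge1-\zeta,\qquad n's(1/n')\ge1-\frac{\zeta}{K+1}.$$

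Give each small job the allocation $1/n$ from its arrival. It finishes within time $n/t$, so at most $n$ small jobs overlap. Their total cost is at most $2nt^2$. Give the remaining capacity to the oldest unit jobs, in shares of $1/n'$. At most $n'$ unit jobs are partly processed at any time.

Up to time $(K+1)t$, allocated server-time exceeds work done by at most $\zeta t$ for small jobs and $\zeta t$ for unit jobs. Whenever some capacity is idle, the unfinished work is at most $2n'$. The work arriving in any interval $(u',u]$ with $u'\ge0$ is at most $u-u'+2$. For $u\ge t$, the work arriving in $[0,u]$ is at most $u+2$.

Fix $u\in[t,(K+1)t]$, and count from the last time before $u$ with idle capacity, or from time 0 if there is none. The unfinished work at time $u$ is at most $2\zeta t+2n'+2$. For large $t$, at most $3\zeta t$ unit jobs are therefore present.

Unit jobs cost at most $t^2$ before time $t$. Those left at time $(K+1)t$ can be run one at a time, at cost at most $t^2/\lambda$. Hence

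$$F^*(I_2)\le(3\zeta K+2n+1+1/\lambda)\,t^2.$$

The policy's ratio is thus at least $c'K/(3\zeta K+2n+1+1/\lambda)$. This tends to $4R/3$ as $K\to\infty$, a contradiction. ∎
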